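\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\asym}{asym}
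\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\Large\bf The Optimal Size of Interpolating Invariant\\ Convolutional Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How large must an invariant convolutional network be to fit a given data set? For a group of $G$ orthogonal transformations, Dirksen, Finke and Geuchen showed that about $M$ threshold filters and $MG$ parameters suffice, where $M$ is the number of components in an invariant mutual covering of the two classes. We determine the optimal dependence on $M$ and $G$, for every finite group. If no sample is nearly symmetric and $M\geq G^{1+\gamma}$ for a fixed $\gamma>0$, then $\sqrt{M/G}$ filters and $M$ parameters suffice, apart from an input layer and factors that are polylogarithmic for finite data sets. Both orders are necessary. Without the assumption on symmetry we obtain $\sqrt{M}$ filters, which also answers a question of Dirksen, Finke and Genzel on fully-connected networks. The radius of a component may be a constant fraction of its distance to the other class, so the network has to solve an approximate near neighbor problem between orbits. We show that it can do so without the polynomial overhead of locality-sensitive hashing. The construction combines a lookup table of Behrend type with a decomposition of the regular representation that lets one convolution answer many queries at once.
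\end{abstract}

\section{Introduction}

The size at which a model first fits its training data exactly separates the two regimes of the double descent curve \citep{belkin}. For networks with threshold activations and adversarial labels this size is well understood. Any $N$ points of norm at most $R$ and mutual distance at least $\delta$ can be memorized by $\tO(R/\delta+\sqrt N)$ neurons \citep{vershynin20,rajput}.

The labels of real data are not adversarial. \citet{dfg24} therefore replaced $N$ by a geometric quantity, the number $M$ of balls needed to cover one class when each radius is limited by the distance to the other class. \citet{dfg26} carried this approach over to convolutional networks that are invariant under a group $\cG$ of order $G$, such as the translations of an image. Their network spends one filter on each ball, and each of these filters has at least $GR/\delta$ weights. In their experiments the invariant networks had more parameters than the fully-connected ones. Counting arguments, on the other hand, only rule out fewer than about $\sqrt{M/G}$ filters or $M$ parameters. The question left open is:
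\begin{center}
\emph{How large must an invariant network be to fit data with covering number $M$?}
\end{center}
We show that the counting bound gives the right answer.
\begin{enumerate}
\item \textbf{Optimal size for every finite group.} Theorem~\ref{thm:main} interpolates a finite data set with $\tO(R/\delta+\sqrt{M/G})$ filters and $\tO(dR/\delta+M)$ parameters, provided that $M\geq G^{1+\gamma}$ and that every non-trivial transformation moves every positive sample by at least $\delta$. The previous bounds were $\tO(R/\delta+M)$ and $\tO((d+MG)R/\delta)$. The logarithms of the sample size can be replaced by a Gaussian width, so infinite data sets are covered too.
\item \textbf{Arbitrary data.} If samples may be symmetric, $\tO(R/\delta+\sqrt M)$ filters and $\tO(dR/\delta+M)$ parameters suffice (Theorem~\ref{thm:general}). \citet{dfg24} observed that their bound is worse than the worst-case bound when $M$ is close to $N$, and asked whether their method can be modified to repair this. With additional layers it can: the square root law holds for the covering number itself.
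\item \textbf{Matching lower bounds.} For every arrangement of $M$ orbits and almost every labeling, the orders $\sqrt{M/G}$ and $M$ cannot be improved by more than logarithmic factors, at any depth, once $M\geq d^2/G$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Square root laws for individual points rest on a table with $\sqrt N$ rows and $\sqrt N$ columns, in which each point is looked up at an address computed by hashing. A ball has no single address, because its points hash to many different values. The usual remedy is to look at polynomially many addresses, and giving each of these lookups its own table costs a polynomial factor. A group adds the same difficulty again, since a rule that picks one representative of each orbit may pick different ones for two points of the same ball. Our main task is to carry out all of these lookups at the price of one.

\paragraph{Notation.}
Throughout, $\cG$ is a finite subgroup of the orthogonal group of $\R^d$, with identity $I$ and order $G$. We write $x_Q=Q^\top x$ and $\dist(x,y)=\min_{Q\in\cG}\norm{x-Qy}$, where $\norm{\cdot}$ is the Euclidean norm. The closed ball with center $c$ and radius $r$ is $\Ball(c,r)$, the Hamming distance is $\dH$, and $[n]=\{1,\dots,n\}$. The threshold activation is $\sigma(t)=\ind{t>0}$. The Gaussian width of a set is $w(\cY)=\E\sup_{y\in\cY}\inp{g}{y}$, with $g$ standard Gaussian. The symbols $\lesssim$ and $\OO$ hide constants, and $\tO$ also hides a fixed power of a logarithm.

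\subsection{Related work}

\paragraph{Fully-connected networks.}
\citet{baum} asked whether $\OO(\sqrt N)$ threshold neurons can memorize $N$ points. Up to logarithms, \citet{vershynin20} confirmed this for separated points, and \citet{rajput} improved the dependence on the separation. Tables with rows and columns already appear in the synthesis of threshold circuits \citep{lupanov}. These results treat each sample separately. The instance-specific bound of \citet{dfg24} is linear in $M$, and they show that this is sharp for their algorithm.

\paragraph{Convolutional neural networks.}
The closest work is \citet{dfg26}, whose layers and notion of covering we use. \citet{farrell} computed the capacity of an invariant linear readout, and \citet{sepliarskaia} bounded the VC dimension of deep group convolutional ReLU networks. The latter concerns the most favorable placement of the samples rather than a given one.

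\paragraph{Robust memorization and near neighbors.}
\citet{egosi} and \citet{kim} studied ReLU networks that are constant on a ball around each of $N$ samples. When the radius is a constant fraction of the separation, the upper bound of \citet{kim} is $\tO(Nd^2)$ parameters. Nearest neighbor rules were compared with circuit classes by \citet{dicicco}. The standard tool for approximate near neighbor search is locality-sensitive hashing \citep{indyk}, whose overhead is polynomial at any constant approximation factor \citep{odonnell}.

\paragraph{Origin of the tools.}
Our table uses the idea of \citet{behrend} to sort vectors by an integer-valued quadratic form, in the way it is used in the three-party protocol of \citet{cfl} and in the graphs of \citet{ams}. The hash bits go back to \citet{datar} and \citet{boufounos}. Storing a point once and letting the query try many perturbed keys is due to \citet{panigrahy}, and dense balls are removed as in \citet{andoni}. Our use of the regular representation is a non-commutative form of frequency-division multiplexing. Group algebras were used to host several independent products by \citet{cohn}.

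\section{Invariant memorization at the optimal size}

We use the group convolutional layers of \citet{dfg26} and allow any number of them. A \emph{channel} is a function on $\cG$, and we refer to the elements of $\cG$ as \emph{positions}. For $y,\psi\in\R^\cG$ put
\[
(y\star\psi)(Q)=\sum_{T\in\cG}\psi(T)\,y(QT).
\]

\begin{definition}
A \emph{$\cG$-network} consists of layers of \emph{filters}, each of which outputs one binary channel. On input $x\in\R^d$, a filter of the first layer outputs $Q\mapsto\sigma(\inp{g}{x_Q}+\tau)$. A later filter outputs $\sigma(\sum_j y_j\star\psi_j+\tau)$, where the $y_j$ are the channels of the preceding layer. The network applies global max pooling to the channels of its last layer, and returns $+1$ if the sum of the results is positive and $-1$ otherwise. Its \emph{parameters} are its non-zero weights and biases.
\end{definition}

Every $\cG$-network is invariant under $\cG$ on all of $\R^d$. For circular translations it is an ordinary convolutional network with filters of the size of the image, and for $G=1$ it is a fully-connected network. It \emph{interpolates} a data set $\cX=\cX^+\cup\cX^-\subset\Ball(0,R)$ if it equals $+1$ on $\cX^+$ and $-1$ on $\cX^-$.

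\begin{definition}[invariant mutual covering, \citealp{dfg26}]
A \emph{$\cG$-invariant mutual covering} of $\cX$ consists of sets $\cC^\pm\subset\Ball(0,R)$ of $M^\pm\geq1$ centers and radii $r(c)\geq0$ such that the \emph{sub-components}
\[
\cX_{c,Q}=\cX^\pm\cap\Ball(Qc,r(c)),\qquad c\in\cC^\pm,\ Q\in\cG,
\]
cover $\cX^\pm$. The \emph{gap} of $c\in\cC^\pm$ is $\Delta(c)=\min_{c'\in\cC^\mp}\dist(c,c')$.
\end{definition}

If a sample is fixed by the whole group, all its channels are constant and convolution is of no help. We measure the distance from any such symmetry by
\[
\asym(\cY)=\inf\{\norm{x-Qx}: x\in\cY,\ Q\in\cG\setminus\{I\}\},
\]
which is infinite for $G=1$. The size of the individual components enters through one more quantity.

\begin{definition}[local complexity]\label{def:local}
A covering has \emph{local complexity} at most $\kappa\geq1$ if $\cX$ is a union of at most $e^\kappa$ sets, called \emph{pieces}, such that each piece $\cY$ lies in a sub-component $\cX_{c,Q}$ and satisfies
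\[
\text{\emph{(a)}}\quad w(\cY)\leq\sqrt\kappa\,\Delta(c),\qquad\qquad
\text{\emph{(b)}}\quad w(\cY)\leq\sqrt\kappa\,\asym(\cY)\quad\text{if }\cY\subset\cX^+.
\]
\end{definition}

A single point has width zero, so \emph{every covering of $N$ samples has local complexity at most $1+\log N$}. Taking the sub-components as pieces gives a value that does not depend on $N$. It plays the role of the width parameter $\omega$ of \citet{dfg26}.

\begin{theorem}[optimal size of an invariant net]\label{thm:main}
For every $\gamma\in(0,1]$ there is an $\varepsilon>0$ such that the following holds for all $d$ and $\cG$. Let $\cX\subset\Ball(0,R)$ have a $\cG$-invariant mutual covering of local complexity at most $\kappa$ with
\begin{equation}\label{eq:radii}
\Delta(c)\geq\delta>0\quad\text{and}\quad r(c)\leq\varepsilon\Delta(c)\qquad\text{for all }c\in\cC^+\cup\cC^-.
\end{equation}
Suppose that $\asym(\cX^+)\geq\delta$, and set $M_*=\max\{M^+,G^{1+\gamma}\}$. Then $\cX$ is interpolated by a $\cG$-network with $\tO(1)$ layers,
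\[
\tO\left(\kappa\left(\frac R\delta+\sqrt{\frac{M_*}{G}}\right)\right)\text{ filters}
\qquad\text{and}\qquad
\tO\left(\kappa\left(\frac{dR}\delta+M_*\right)\right)\text{ parameters}.
\]
Here $\tO$ hides a constant depending on $\gamma$ and an absolute power of $\log(4M^+M^-G\kappa R/\delta)$.
\end{theorem}

\begin{theorem}[arbitrary data]\label{thm:general}
There is an absolute constant $\varepsilon>0$ such that the following holds. Let $\cX\subset\Ball(0,R)$ have a $\cG$-invariant mutual covering that satisfies \eqref{eq:radii}, and Definition~\ref{def:local} without condition~(b). Then $\cX$ is interpolated by a $\cG$-network with $\tO(1)$ layers, $\tO(\kappa(R/\delta+\sqrt{M^+}))$ filters and $\tO(\kappa(dR/\delta+M^+))$ parameters.
\end{theorem}

\citet{dfg26} require $r(c)\lesssim\Delta(c)/\sqrt{\log(e\lambda/\Delta(c))}$ for some $\lambda\gtrsim R$. Up to the value of the constant, \eqref{eq:radii} is weaker. For $G=1$ and radii zero, Theorem~\ref{thm:general} gives the bounds of \citet{rajput} up to logarithmic factors. For translations of $H\times W$ images, Theorem~\ref{thm:main} replaces $M^+$ filters by about $\sqrt{M^+/(HW)}$.

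The network is a vote among independent random \emph{modules}, each of which stores some of the positive centers. Algorithm~\ref{alg} gives the outline. The terms and the values of $k$ and $L$ are defined in Appendix~\ref{sec:proof}, which contains the full proof.

\begin{algorithm}
\caption{invariant memorization with few filters}\label{alg}
\begin{algorithmic}[1]
\State merge dense clusters of positive centers and split the result into $\OO(L)$ classes
\For{each class, $8k$ times}
\State $\cC\gets$ the centers of the class
\For{$\OO(L^3)$ rounds}
\State draw a new module and assign the centers in $\cC$ to banks by hashing
\State within each bank, match centers to slots of the table
\State remove the centers stored in this way from $\cC$
\EndFor
\EndFor
\State \Return the network that outputs $+1$ if at least $4k$ modules accept
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof sketch]
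First let $G=1$ and write $M=M^+$. We hash the input to a word $z\in\{0,1,2\}^m$ with $m\approx\log M$. The columns $u$ and rows $v$ of a table are labeled by about $\sqrt M$ binary words each. By concentration of measure, many centers can be placed in distinct slots $(u,v)$ for which $u+v$ is close to their hash. In the identity
\begin{equation}\label{eq:split}
\norm{z-u-v}^2=\big(\norm{u}^2-2\inp zu\big)+\norm{z-v}^2+2\inp uv,
\end{equation}
the first term on the right is known to the column, the second is known to the row, and the third can be built into the weights. Each term takes only $\OO(m)$ values. One layer with $\OO(m)$ copies of each row and column therefore compares $z$ with \emph{all} slots. The column labels form an error-correcting code, so each row finds at most one center. It outputs a short fingerprint of that center, which is then checked against the input.

For general $\cG$ the centers are distributed over many such tables, called banks. The bank of a center is determined by a key computed from one point of its orbit. The input determines neither this point nor the key, but it yields a list of $G^{\OO(\gamma)}$ candidates. All of them must be looked up in the same convolutional layer, and nearly all weights of this layer are needed for storage. We split $\R^\cG$ into orthogonal subspaces that are preserved by every convolution, and send different candidates through different subspaces. The lookups then do not interfere, and the dimensions of the subspaces still add up to a constant fraction of $G$.
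\end{proof}

\section{Optimality}

The following bound adapts the counting argument of \citet{baumhaussler} to shared weights.

\begin{theorem}[lower bound]\label{thm:lower}
Let $x_1,\dots,x_M\in\R^d$. For all but a fraction $2^{-M/2}$ of the labelings, every interpolating $\cG$-network with $F$ filters and $P$ parameters satisfies
\[
F\gtrsim\min\left\{\sqrt{\frac{M}{G\log(2MG)}},\ \frac{M}{d\log(2MG)}\right\}
\qquad\text{and}\qquad
P\gtrsim\frac{M}{\log(2MGd)}.
\]
\end{theorem}

\begin{proof}
Fix the outputs of all earlier filters on the data. A filter with $p$ free weights and biases is then a linear threshold function evaluated on $MG$ fixed vectors. By Sauer's lemma it has at most $(MG+1)^p$ possible outputs.

There are at most $2^F$ ways to arrange at most $F$ filters in layers, and $p\leq d+FG+1$ for each filter. Hence these networks realize at most $\exp(\OO(F(d+FG)\log(2MG)))$ labelings.

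Next consider networks with at most $P\leq M$ parameters. Filters without a parameter vanish identically, so a non-constant network may be assumed to have at most $P$ filters. There are at most $2^P(P(d+PG+1)+1)^P$ choices of the layers and of the locations of the parameters. Each gives at most $(MG+1)^P$ labelings, so the total is $\exp(\OO(P\log(2MGd)))$.

If $F$ or $P$ is below the asserted bound, with a small enough constant, then at most $2^{M/2}$ labelings are realized altogether.
\end{proof}

If $\dist(x_i,x_j)\geq\delta$ for $i\neq j$, every non-constant labeling has a covering that satisfies \eqref{eq:radii} with $M^+\leq M$. The lower bound persists if the points are enlarged to balls. Thus, for $M\geq\max\{G^{1+\gamma},d^2/G,GR^2/\delta^2\}$ and finite data, both bounds of Theorem~\ref{thm:main} are optimal up to logarithmic factors.

Such data exist for every abstract finite group. Let it permute the coordinates of several copies of $\R^\cG$, of total dimension $d$, as translations do for images with several color channels. By the bounded differences inequality, $e^{cd}$ random sign vectors have separation and asymmetry at least $R=\sqrt d$ with high probability, where $c>0$ is a small absolute constant.

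Some assumption on symmetry is needed in Theorem~\ref{thm:main}. On samples fixed by $\cG$, a $\cG$-network acts as a fully-connected network with one neuron per filter. Theorem~\ref{thm:lower} with $G=1$ then shows that the term $\sqrt{M^+}$ in Theorem~\ref{thm:general} is optimal. So is the term $R/\delta$, as alternating labels on a line of fixed points show.

\section{Conclusion}

We have determined, up to logarithmic factors, how the size of an interpolating invariant threshold network depends on the mutual covering number and on the order of the group. Fitting a ball of the covering costs about as much as fitting a single point. Invariance adds no polynomial factor to the number of parameters, and on asymmetric data it reduces the number of filters by the factor $\sqrt G$.

Our networks have polylogarithmic depth, whereas those of \citet{dfg26} have two convolutional layers. The constant $\varepsilon$ is very small and the logarithmic factors have not been optimized, so we do not propose the construction as a practical algorithm. We leave open whether two convolutional layers can attain the same size, whether Theorem~\ref{thm:main} holds with $\gamma=0$, and what the optimal dependence on $\kappa$ is for infinite data sets.

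\appendix

\section{Proof of the main results}\label{sec:proof}

After fixing the parameters, we show how one convolution serves many lookups (Lemma~\ref{lem:bands}) and construct the table (Lemma~\ref{lem:slots}). We then prove that a module stores many centers (Lemma~\ref{lem:store}) and that it retrieves them (Lemma~\ref{lem:module}). The theorems are deduced at the end.

\subsection{Notation}

In this appendix constants may depend on $\gamma$. Let $J=\lceil21+80/\gamma\rceil$. We choose, in this order, a small $\alpha\leq10^{-4}$, a small negative power of two $\eta$, the number $\varepsilon=\eta^{7J}/4$, and a large $L_0\geq\log(1/\varepsilon)$. Write $M=M^+$ and
\[
L=L_0+\log(2M^+M^-G\kappa R/\delta),\qquad \rho=\varepsilon\delta,\qquad k=\lceil\kappa/\varepsilon^2\rceil .
\]
Note that $\delta\leq2R$. Until the very last step we assume that $G=1$ or $G\geq L$.

If $G\geq L$, let $\ell_1=\lceil50\log G\rceil$, let $B$ be the largest power of two not exceeding $G^{\gamma/4}$, and let $S$ be the largest power of two not exceeding $G/(2B)$. If $G=1$, let $\ell_1=0$ and $B=S=1$. Let $\cE\subset\F_2^{\ell_1}$ be the Hamming ball of radius $2\alpha\ell_1$ around $0$. We take $\alpha$ so small that $|\cE|\leq G^{\gamma/20}$. Finally, put
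\[
n=\max\big\{L,\ G^{\gamma/4},\ B^{-1}\sqrt{M/G}\big\},\quad D=n^{1/10},\quad \ell_2=2\lceil\log_3(42n^2)\rceil,\quad \ell_3=\lceil C_0L\rceil,
\]
with a large constant $C_0$. These choices give
\begin{equation}\label{eq:params}
M\leq n^2B^2G<D^J,\qquad B,|\cE|\leq n,\qquad Bn\leq L\sqrt{M_*/G}.
\end{equation}

\subsection{Many lookups in one convolution}

An \emph{integer network} has integer-valued channels, bounded in modulus by $e^{\OO(L)}$, and depth $\tO(1)$. Each new channel is formed from earlier ones in one of two ways. Either it is a sum of convolutions with integer weights plus an integer constant, or it is a pointwise product $yy'$, comparison $\ind{y>y'}$ or binary digit $\lfloor y/2^j\rfloor\bmod2$.

\begin{lemma}\label{lem:integer}
An integer network with $C$ channels, whose inputs are given in binary, can be simulated by $\tO(1)$ threshold layers with $\tO(C)$ filters and $\tO(C^2G)$ parameters.
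\end{lemma}

\begin{proof}
Choose $b=\OO(L)$ such that $|y|<2^b$ for all channels, and represent $y$ by the binary digits $y^{(0)},\dots,y^{(b)}$ of $y+2^b$. Suppose that $y$ is an affine function of translates of binary channels that are already available. Then its digits are found from the top down, one per layer, by
\[
y^{(j)}=\sigma\Big(y+2^b-\sum_{i>j}2^iy^{(i)}-2^j+\tfrac12\Big).
\]
This covers convolutions. It covers products as well, because a product is an affine function of the digits of its factors and their $\OO(b^2)$ pairwise conjunctions. Comparisons and digits are immediate. All binary channels are copied from each layer to the next.
\end{proof}

Summing a channel over $\cG$ is a convolution, and so is a translation. Integer networks can also select lexicographic maxima. Suppose that $C$ words of $\tO(1)$ bits are given at each position and that some of them are active. Go through the bits from the most significant one. If some active word at some position has a one in the current place, deactivate all words that have a zero there. With $\tO(C)$ channels this finds the largest active word, makes it available at every position, and indicates where it occurs.

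\begin{lemma}[bands]\label{lem:bands}
There are $p_i\in[-1,1]^\cG$ and $T_{ij}\in\cG$, for $i\in[B]$ and $j\in[S]$, with the following property. Put $p_{ij}(Q)=p_i(QT_{ij}^{-1})$. For every array $a\in\R^{B\times S}$ there is a $\psi\in\R^\cG$ with $\norm{\psi}_\infty\leq G\norm{a}_\infty$ and
\[
\inp{p_{ij}}{p_{i'}\star\psi}=\ind{i=i'}\,a_{ij}\qquad\text{for all }i,i'\in[B],\ j\in[S].
\]
\end{lemma}

\begin{proof}
This is trivial for $G=1$, so let $G\geq L$. Right translation is an orthogonal representation of $\cG$ on $\R^\cG$. Decompose it into mutually orthogonal irreducible subspaces. Each has dimension at most $2\sqrt G$, because its complexification has at most two irreducible constituents and these have dimension at most $\sqrt G$. Collect subspaces until their total dimension reaches $S$, and repeat. Since $S+2\sqrt G\leq G/B$, we obtain mutually orthogonal invariant subspaces $W_1,\dots,W_B$, each of dimension at least $S$. The orthogonal projection $\Pi_i$ onto $W_i$ commutes with right translations, and hence with $y\mapsto y\star\psi$ for every $\psi$.

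Fix a basis of $W_i$ and choose $\dim W_i$ positions $T_{i1},T_{i2},\dots$ at which the matrix of values of this basis has the largest possible determinant in modulus. By Cramer's rule there are $\varphi_{ij}\in W_i$ with $\varphi_{ij}(T_{ij'})=\ind{j=j'}$ and $\norm{\varphi_{ij}}_\infty\leq1$.

Let $e_T$ be the indicator of the position $T$ and put $p_i=\Pi_ie_I$. Then $p_{ij}=\Pi_ie_{T_{ij}}$. Define $\psi(T)=\sum_{i\leq B}\sum_{j\leq S}a_{ij}\varphi_{ij}(T^{-1})$, so that $e_I\star\psi=\sum_{i,j}a_{ij}\varphi_{ij}$. Therefore
\[
p_{i'}\star\psi=\Pi_{i'}(e_I\star\psi)=\sum_{j\leq S}a_{i'j}\varphi_{i'j}\in W_{i'} .
\]
The inner product of this function with $\Pi_ie_{T_{ij}}$ vanishes for $i\neq i'$. For $i=i'$ it is the value of the function at $T_{ij}$, which is $a_{ij}$.
\end{proof}

There are too many functions $p_{ij}$ to give each its own channel. We generate them on demand, using the representation of group elements as short products of \citet{babai}.

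\begin{lemma}\label{lem:patterns}
Let $b=\OO(L)$. Given the channel $e_I$ and constant channels holding $i$ and $j$, an integer network with $\tO(B)$ channels can compute $\lceil2^bp_i\rceil$ and $\lceil2^bp_{ij}\rceil$.
\end{lemma}

\begin{proof}
Every fixed integer function on $\cG$ is a convolution of $e_I$. We can thus produce all $B$ functions $\lceil2^bp_i\rceil$ and select the right one. It remains to translate it by $T_{ij}^{-1}$.

If $\mathcal A\subset\cG$ misses a fraction $\theta$ of $\cG$, then $\mathcal A\cup\mathcal AT$ misses a fraction $\theta^2$ on average over $T\in\cG$. Starting from $\{I\}$ and iterating, we find $T_1,\dots,T_q$ with $q=\OO(\log(2G))$ such that every element of $\cG$ has the form $T_1^{\beta_1}\cdots T_q^{\beta_q}$ with $\beta\in\{0,1\}^q$. Since $BS\leq G$, we can give each pair $(i,j)$ its own position, and let fixed channels hold there the pair and a word $\beta$ for $T_{ij}^{-1}$. A comparison and a sum over $\cG$ make the required word available at all positions. Now, for $l=q,\dots,1$, replace the current channel $y$ by $Q\mapsto y(QT_l)$ if $\beta_l=1$.
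\end{proof}

\subsection{The table}

A \emph{hash bit of width $\tau$} is the random function
\[
x\mapsto\big\lfloor\inp gx/\tau+\theta\big\rfloor\bmod2,
\]
where $g$ is standard Gaussian and $\theta$ is uniform on $[0,2)$ and independent of $g$. It is \emph{fragile} at $x$ if $\inp gx/\tau+\theta$ is within distance $\eta$ of an integer. At a fixed point the bit is uniformly distributed, and it is fragile with probability $2\eta$.

\begin{lemma}\label{lem:bits}
If $\norm{x-y}\leq\eta\tau$, the values of the bit at $x$ and $y$ differ with probability at most $\eta$. If $\norm{x-y}\geq\tau/\eta$, each of the four pairs of values has probability at most $(1+\eta)/4$.
\end{lemma}

\begin{proof}
Let $\xi=\inp g{x-y}/\tau$. Given $g$, the values differ with probability at most $|\xi|$, which proves the first claim. Viewed as signs, they have conditional correlation
\[
\frac8{\pi^2}\sum_{j\geq1\text{ odd}}\frac{\cos(\pi j\xi)}{j^2},
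\]
the $2$-periodic extension of $1-2|\xi|$ from $[-1,1]$. Its expectation lies between $0$ and $\exp(-\pi^2\norm{x-y}^2/(2\tau^2))$, which is at most $\eta$ in the second case.
\end{proof}

Let $z(x)\in\{0,1,2\}^m$ be the sum, over the integers, of two words of $m$ hash bits of width $\tau$, all $2m$ bits being independent. We call $z(x)$ the \emph{address} of $x$.

\begin{lemma}[slots]\label{lem:slots}
Let $\nu\geq L_0$ be an integer and $m=\lfloor0.9\log_3\nu\rfloor$. There are lists $U$ and $V$ of at most $\lceil2\sqrt\nu\rceil$ words in $\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item Any two entries of $U$ have Hamming distance at least $m/100$.
\item Let $c_1,\dots,c_\nu\in\R^d$, and suppose that each $\Ball(c_i,\tau/\eta)$ contains at most $\nu^{1/10}$ of these points. With probability at least $0.9$, at least half of the points can be assigned to distinct \emph{slots} $(u,v)\in U\times V$ such that $\dH(z(c_i),u+v)\leq\alpha m$.
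\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be the law of the sum of two independent uniform words in $\{0,1\}^m$. This is also the law of each $z(c_i)$. For a probability measure $\mu$ on $\{0,1,2\}^m$ put $\chi(\mu)=\sum_a\mu(a)^2/\beta(a)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
\beta(Z)\geq\mu(Z)^2/\chi(\mu)\qquad\text{for every set }Z.
\end{equation}

Let $q=\lceil2\sqrt\nu\rceil\geq3^{m/2}$. Draw independent uniform words $u_1,\dots,u_q,v_1,\dots,v_q$, and let $\mu'$ be the empirical measure of the $q^2$ sums $u_i+v_j$. Distinguishing pairs of sums with zero, one or two common indices gives
\[
\E\chi(\mu')\leq1+2(3/2)^m/q+3^m/q^2\leq4.
\]
The binary entropy of $1/100$ is below $0.081$. Hence a given $u_i$ is within distance $m/100$ of another one with probability at most $q2^{-0.919m}\lesssim\nu^{-0.02}$. By Markov's inequality we can fix the words such that $\chi(\mu')\leq16$ and at least half of the $u_i$ have no such neighbor. These form $U$, and $V=(v_1,\dots,v_q)$. There are at least $q^2/2$ slots.

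Let $\mu$ be the empirical measure of the addresses $z(c_i)$. For two of the points, consider $\sum_a\Pr(z(c_i)=z(c_j)=a)/\beta(a)$. This sum is always at most $3^m$. By Lemma~\ref{lem:bits} it is at most $(1+\eta)^{2m}$ if the points have distance at least $\tau/\eta$. Thus
\[
\E\chi(\mu)\leq(1+\eta)^{2m}+\nu^{-0.9}3^m\leq2e^{2\eta m},
\]
and $\chi(\mu)\leq20e^{2\eta m}$ with probability at least $0.9$.

On this event take a maximal assignment, and suppose that it omits more than half of the points. Let $Z$ be the set of their addresses, and let $Z'$ be the set of sums $u+v$ of the free slots. At least $q^2/2-\nu\geq q^2/4$ slots are free, so \eqref{eq:chi} gives
\[
\beta(Z)\geq e^{-2\eta m}/80\qquad\text{and}\qquad\beta(Z')\geq1/256.
\]
By maximality, $Z$ and $Z'$ have Hamming distance greater than $\alpha m$. The measure $\beta$ is a product measure, and $\dH(\cdot,Z)$ changes by at most one when one coordinate changes. If $h$ is its mean, the bounded differences inequality \citep{mcdiarmid} gives $\beta(Z)\leq e^{-2h^2/m}$ and $\beta(Z')\leq e^{-2(\alpha m-h)_+^2/m}$. Hence $\beta(Z)\beta(Z')\leq e^{-\alpha^2m}$. This is a contradiction if $\eta\leq\alpha^2/4$ and $L_0$ is large.
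\end{proof}

\subsection{Storing the centers}

Positive centers may be arbitrarily close to one another, so Lemma~\ref{lem:slots} does not apply to them directly. A \emph{class with scales $(s,t)$} is a subset of $\cC^+$ in which every center has gap at least $s$ and has at most $D$ members of the class, including itself, within $\dist$-distance $t\eta^{-6}$. We also require that $s\geq\delta$, that $4\varepsilon s\leq t\leq\eta^7s$, and that $t/\rho$ is a power of two.

\begin{lemma}\label{lem:classes}
There are $\OO(L)$ classes with the following property. For every positive piece $\cY$ there are a class, with scales $(s,t)$, a center $c$ in it and a $Q\in\cG$ such that $Q\cY\subset\Ball(c,t)$ and $w(\cY)\leq t\sqrt k$.
\end{lemma}

\begin{proof}
Fix one of the $\OO(L)$ values $s=2^i\delta\leq2R$ with $i\geq0$. Let $\cC_0$ be the set of positive centers with gap in $[s,2s)$, and put $t_j=4\varepsilon s\eta^{-7j}$. Given $\cC_j$, repeat the following step as long as possible. If a remaining center has more than $D$ remaining centers within $\dist$-distance $t_j\eta^{-6}$, remove all of them and put that one center into $\cC_{j+1}$. For $j<J$, the centers left over form a class with scales $(s,t_j)$. Since $|\cC_{j+1}|\leq|\cC_j|/D$, the set $\cC_J$ is empty by \eqref{eq:params}.

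A piece that belongs to a center in $\cC_0$ can be moved by an element of $\cG$ into the ball of radius $t_0$ around that center. Whenever its center is removed, pass the piece on to the center that was put into the next set. The radius then grows from $t_j$ to at most $t_j+t_j\eta^{-6}\leq t_{j+1}$. Finally, $w(\cY)\leq2s\sqrt\kappa\leq t_0\sqrt k$.
\end{proof}

Our networks are invariant, and $w$ and $\asym$ do not change under $\cG$. We may therefore move each piece by an element of $\cG$. From now on \emph{every} piece has a \emph{reference center} $c$ and a \emph{reference radius} $t$ with
\begin{equation}\label{eq:reference}
\cY\subset\Ball(c,t)\qquad\text{and}\qquad w(\cY)\leq t\sqrt k.
\end{equation}
For a positive piece they come from Lemma~\ref{lem:classes}. For a negative piece we take its own center and $t=\varepsilon\Delta(c)$.

Let $\cC$ be a subset of a class with scales $(s,t)$. A \emph{module} for $\cC$ uses standard Gaussian matrices $A_1,A_2,A_3$ with $\ell_1,\ell_2,\ell_3$ rows. These and all further random choices below are independent.

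\paragraph{Keys and banks.}
The \emph{key} $h(x)\in\F_2^{\ell_1}$ consists of hash bits of width $t\eta^{-3}$, built from the rows of $A_1$. Put $\cK(c)=\{h(c_Q):Q\in\cG\}$. Choose $l$ uniformly from $\{0,\dots,\lfloor\log_2G\rfloor\}$, and call a key \emph{marked} if a uniformly random affine map $\F_2^{\ell_1}\to\F_2^l$ sends it to zero. A second uniformly random affine map gives each key a \emph{bank}
\[
(a,b,i,j)\in[B]\times[B]\times[B]\times[S].
\]
Here $a$ will select a group of columns, $b$ a group of rows, and $(i,j)$ an entry of the array in Lemma~\ref{lem:bands}. The values of both maps are uniform and pairwise independent.

If $\cK(c)$ contains a marked key, let $c^*$ be the first point $c_Q$, in a fixed order of $\cG$, whose key is marked. We call $h(c^*)$ the \emph{anchor} of $c$, and its bank the bank of $c$. A center $c\in\cC$ is \emph{routed} if the following hold.
\begin{enumerate}
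\item[(K1)] At most $\alpha\ell_1$ key bits are fragile at each $c_Q$. Moreover, $\dH(h(c_Q),h(c_{Q'}))>\ell_1/4$ whenever $\norm{c_Q-c_{Q'}}\geq t\eta^{-4}$.
\item[(K2)] The center has an anchor. The bank of every other marked key in $\cK(c)+\cE+\cE$ differs from the bank of $c$ in each of the first three coordinates.
\item[(K3)] At most $42n^2$ centers in $\cC$ have the same bank as $c$.
\end{enumerate}

\paragraph{Slots and records.}
Choose $\nu$ uniformly among the powers of two in $[1,42n^2]$. From every bank that has at least $\nu$ and fewer than $2\nu$ routed centers, select $\nu$ of them. All banks use the same $m$, $U$, $V$ and address map $z$.

If $\nu\leq n$, let $m=0$, let $U$ consist of one empty word and $V$ of $\nu$ empty words, and give each selected center its own slot in its bank. If $\nu>n$, take $m,U,V$ from Lemma~\ref{lem:slots}, and build $z$ with width $t\eta^{-5}$ from the first $2m$ rows of $A_2$. In this case $2m\leq\ell_2\leq6m$. In each bank, assign as many selected centers as possible to distinct slots with $\dH(z(c^*),u+v)\leq\alpha m$.

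A center is \emph{stored} if it has a slot and satisfies the following condition.
\begin{enumerate}
\item[(Z)] At most $\alpha m$ address bits are fragile at each $c_Q$. Moreover, $\dH(z(c_Q),z(c_{Q'}))\leq\alpha m$ whenever $\norm{c_Q-c_{Q'}}\leq t\eta^{-4}$.
\end{enumerate}
The \emph{record} $\Phi(a,b,i,j;u,v)\in\mathbb Z^{1+\ell_3}$ equals $(1,\lceil A_3c^*/\rho\rceil)$ if $c$ is stored in slot $(u,v)$ of bank $(a,b,i,j)$. It is zero if no center is stored there.

\begin{lemma}\label{lem:store}
The expected number of stored centers is $\gtrsim|\cC|/L^2$.
\end{lemma}

\begin{proof}
We first show that each $c\in\cC$ is routed with probability $\gtrsim1/L$. For $G=1$ there is one key and one bank, and every center is routed because $M\leq n^2$. Let $G\geq L$. We reveal the random choices in order.

\emph{Keys.} The first part of (K1) fails with probability at most $G2^{\ell_1}(2\eta)^{\alpha\ell_1}\leq1/G$. By Lemma~\ref{lem:bits} and Hoeffding's inequality, two points at distance at least $t\eta^{-4}$ have keys within Hamming distance $\ell_1/4$ with probability at most $e^{-\ell_1/10}\leq G^{-5}$. So the second part fails with probability at most $G^{-3}$. Likewise, the expected number of $c'\in\cC$ with $\dist(c,c')\geq t\eta^{-4}$ and $\cK(c')\cap\cK(c)\neq\emptyset$ is at most $MG^{-3}\leq n^2/G$. At most $D\leq n^2$ centers are closer to $c$. Hence, with probability at least $1/2$, (K1) holds and at most $2n^2$ centers share a key with $c$. Fix such keys.

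\emph{Marks.} With probability $\gtrsim1/L$, the number $l$ is the largest integer with $2^l\leq\max\{1,|\cK(c)|/10\}$. Suppose that it is. If $l=0$, every key is marked. Otherwise the expected number of marked keys in $\cK(c)$ is at least $10$, so by Chebyshev's inequality $c$ has an anchor with probability at least $0.9$. In both cases $2^{-l}|\cK(c)|\leq20$. By Markov's inequality, $\cK(c)+\cE+\cE$ contains at most $200|\cE|^2$ marked keys with probability at least $0.9$. Fix marks with both properties. This determines all anchors.

\emph{Banks.} By pairwise independence, (K2) fails with probability at most $600|\cE|^2/B\leq0.1$. The expected number of centers that have the bank of $c$ but a different anchor is at most $M/(B^3S)\leq4n^2$. Hence (K3) also fails with probability at most $0.1$. This proves the claim.

Now condition on keys, marks and banks, and consider a bank that contains a routed center. With probability $\gtrsim1/L$ the value of $\nu$ fits this bank, and then more than half of its routed centers are selected. If $\nu\leq n$, all of these are stored. If $\nu>n$, then $D\leq\nu^{1/10}$, so Lemma~\ref{lem:slots} applies to the points $c^*$. On average at least $0.45\nu$ of them receive a slot. By Lemma~\ref{lem:bits}, a given center violates (Z) with probability at most $2G^24^m(2\eta)^{\alpha m}$. This is at most $0.1$ for small $\eta$, because $G\leq n^{4/\gamma}\leq e^{\OO(m)}$. So on average at least $\nu/3$ centers of the bank are stored.
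\end{proof}

\subsection{Retrieving the centers}

We will use $K=\OO(kL^4)$ independent modules, where the constant does not depend on $\eta$, $\varepsilon$ or $L_0$. Let $\cC_{\mathrm{all}}$ be the union of the orbits of all centers. Both $K$ and $|\cC_{\mathrm{all}}|$ are $e^{\OO(L)}$. By Gaussian tail bounds and a union bound, the following holds with probability at least $0.9$, for every module, every row $g$ of its three matrices, and all $c,c'\in\cC_{\mathrm{all}}$:
\begin{equation}\label{eq:centers}
|\inp gc|\lesssim R\sqrt L,\qquad
\tfrac12\norm{c-c'}\leq\ell_3^{-1/2}\norm{A_3(c-c')}\leq2\norm{c-c'}.
\end{equation}

Let $x$ lie in a piece with reference center $c$ and reference radius $t$. A module is \emph{good for $x$} if
\begin{equation}\label{eq:good}
\norm{A_i(x_Q-c_Q)}\leq C_1t\sqrt{\ell_i}\qquad\text{for }i=1,2,3\text{ and all }Q\in\cG,
\end{equation}
and if, in case $x$ is positive,
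\begin{equation}\label{eq:distinct}
\norm{A_3(x_Q-x_{Q'})}>\delta\sqrt{\ell_3}/4\qquad\text{for all }Q\neq Q'.
\end{equation}

\begin{lemma}\label{lem:good}
There is a constant $C_1$, depending on $\gamma$ but not on $\eta$, such that with probability at least $0.9$ the following holds. For every $x$ in every piece, fewer than $4k$ modules are not good for $x$.
\end{lemma}

\begin{proof}
We use Chevet's inequality, in the form of \citet{gordon}, together with Gaussian concentration. If $A$ is standard Gaussian with $q$ rows and $\mathcal T\subset\Ball(0,t)$, then
\begin{equation}\label{eq:chevet}
\Pr\Big(\sup_{y\in\mathcal T}\norm{Ay}>w(\mathcal T)+t\sqrt q+tu\Big)\leq e^{-u^2/2}\qquad(u\geq0).
\end{equation}
Fix a piece $\cY$ and put $\Gamma=\log(eKG/k)=\OO(\log(GL))$.

Fix $i$ with $\ell_i>0$. Choose $k$ modules and one position $Q$ for each. There are at most $e^{k\Gamma}$ choices. Stacking the corresponding matrices $A_iQ^\top$ gives a standard Gaussian matrix with $k\ell_i$ rows. Apply \eqref{eq:chevet} to $\cY-c$ with $u=2\sqrt{k\Gamma}$, and use \eqref{eq:reference}. Except with probability $e^{-k}$, no $x\in\cY$ has $k$ modules in which
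\[
\max_Q\norm{A_i(x_Q-c_Q)}>t\big(1+\sqrt{\ell_i}+2\sqrt\Gamma\big).
\]
Our choice of parameters gives $\ell_i\gtrsim\log(GL)$ whenever $\ell_i>0$. The right-hand side is thus at most $C_1t\sqrt{\ell_i}$.

Now let $\cY$ be positive and $G>1$. Put $a=\asym(\cY)\geq\delta$ and $q=k\ell_3$. Choose $k$ modules and a pair $Q\neq Q'$ for each, which can be done in at most $e^{2k\Gamma}$ ways. Let $H$ be the stack of the matrices $A_3(Q-Q')^\top$. We have $w(\cY)\leq\varepsilon a\sqrt k$, so by Sudakov's inequality \citep[Section~7.4]{vershynin18} the set $\cY$ has an $(a/40)$-net of at most $e^k$ points. For a net point $x$, the variable $\norm{Hx}^2/a^2$ stochastically dominates a $\chi^2$ variable with $q$ degrees of freedom. So $\norm{Hx}\geq a\sqrt q/2$ except with probability $e^{-q/8}$.

The set $\mathcal T=(\cY-\cY)\cap\Ball(0,a/40)$ has width at most $2w(\cY)\leq a\sqrt q/40$. The rows of $H$ are independent centered Gaussian vectors with covariance at most $4I$. By the inequality of \citet{anderson}, enlarging the covariance can only increase the probability of leaving a symmetric convex set. Hence \eqref{eq:chevet} gives $\sup_{y\in\mathcal T}\norm{Hy}\leq6a\sqrt q/40$ except with probability $e^{-q/2}$.

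Together, these estimates give $\norm{Hx}>a\sqrt q/4$ on all of $\cY$. If $C_0$ is large, this holds for all choices except with probability $e^{-k}$. Then no $x\in\cY$ violates \eqref{eq:distinct} in $k$ modules. Summing over the four conditions and all pieces, the failure probability is at most $4e^{\kappa-k}\leq0.1$.
\end{proof}

The next lemma combines the bands with the table.

\begin{lemma}\label{lem:module}
Assume \eqref{eq:centers}. Each module can be implemented with $\tO(1)$ layers, $\tO(R/\delta+Bn)$ filters and $\tO(dR/\delta+B^2n^2G)$ parameters. Its output is a binary channel that is constant over $\cG$ and says whether the module accepts. If the module is good for $x$, then
\begin{enumerate}
\item it rejects $x$ if $x$ is negative;
\item it accepts $x$ if $x$ is positive and the module stores the reference center of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} For each row $g$ of $A_1,A_2,A_3$, the first layer has the filters $\sigma(\inp g{x_Q}-j\rho)$ for all integers $|j|\leq\lambda/\rho$, where $\lambda=\OO(R\sqrt L)$. They encode in unary a clipped version $y_g(Q)$ of $\lceil\inp g{x_Q}/\rho\rceil$. By \eqref{eq:centers} and \eqref{eq:good}, we can choose $\lambda$ such that no clipping occurs when the module is good for $x$. Every function of $y_g(Q)$ is an affine function of its unary code. The second layer can therefore convert $y_g$ to binary, with weights supported on $\{I\}$. These two layers have $\tO(R/\delta)$ filters and $\tO(dR/\delta)$ parameters. The rest of the module is an integer network.

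\emph{Step 1: hashing.} For a hash bit with parameters $g,\theta,\tau$, compute
\[
\big\lfloor(y_g(Q)+\lfloor\theta\tau/\rho\rfloor)\,\rho/\tau\big\rfloor\bmod2 .
\]
This is a binary digit, since $\tau/\rho$ is a power of two. We obtain approximations $\hat h(Q)$ and $\hat z(Q)$ of the key and the address of $x_Q$. The values $y_g(Q)$ for the rows of $A_3$ form the \emph{fingerprint} $f(Q)$.

\emph{Step 2: choosing an origin.} Find the positions with the lexicographically largest fingerprint. If there is more than one, reject. Otherwise we have the indicator of a single position. All operations commute with left translations, so in the analysis we may relabel the positions and assume that this channel is $e_I$.

\emph{Step 3: listing candidates.} A \emph{candidate} is a pair $(Q,e)\in\cG\times\cE$ for which the key $\hat h(Q)+e$ is marked. Its bank $(a,b,i,j)$ is the bank of this key. For each $a\in[B]$, let $(i_a,z_a)$ be the lexicographically largest word $(i,\hat z(Q))$ among the candidates with first coordinate $a$. For each $b\in[B]$, let $(i'_b,j'_b,z'_b,f_b)$ be the largest word $(i,j,\hat z(Q),f(Q))$ among the candidates with second coordinate $b$. Values of $a$ or $b$ without a candidate are idle, and their channels below are set to zero.

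\emph{Step 4: columns.} For $a\in[B]$, $u\in U$ and each integer $\xi\in[-4m,m]$, form the channel
\[
y_{a,u,\xi}=\ind{\norm u^2-2\inp{z_a}u=\xi}\,p_{i_a}.
\]

\emph{Step 5: rows.} For $b\in[B]$, $v\in V$ and each integer $\zeta\in[0,4m]$, form the vector of $1+\ell_3$ channels
\[
y'_{b,v,\zeta}=\sum_{a,u,\xi}y_{a,u,\xi}\star\psi_{a,u,\xi,b,v,\zeta}.
\]
The weights $\psi_{a,u,\xi,b,v,\zeta}$ are given, coordinate by coordinate, by Lemma~\ref{lem:bands} applied to the array
\[
(i,j)\mapsto\ind{\xi+\zeta+2\inp uv\leq16\alpha m}\,\Phi(a,b,i,j;u,v).
\]

\emph{Step 6: reading.} For each $b$ and $v$, select $\zeta=\norm{z'_b-v}^2$, multiply $y'_{b,v,\zeta}$ by $p_{i'_bj'_b}$, and sum over $\cG$. By Lemma~\ref{lem:bands} the result is
\begin{equation}\label{eq:read}
\sum_{a:\,i_a=i'_b}\ \sum_{u\in U}\ind{\norm u^2-2\inp{z_a}u+\norm{z'_b-v}^2+2\inp uv\leq16\alpha m}\,\Phi(a,b,i'_b,j'_b;u,v).
\end{equation}

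\emph{Step 7: verifying.} Accept if, for some $b$ and $v$, the vector \eqref{eq:read} has the form $(1,f^*)$ with $\rho\norm{f^*-f_b}\leq s\sqrt{\ell_3}/8$.

Steps 4--6 involve real numbers. We multiply the functions $p_i$, $p_{ij}$ and $\psi$ by $2^{b_0}$ and round them up, using Lemma~\ref{lem:patterns} for the first two. Their entries, and the number of terms in all sums, are bounded by $e^{\OO(L)}$. For a suitable $b_0=\OO(L)$, the result of Step~6 divided by $2^{3b_0}$ is thus within $1/4$ of the integer vector \eqref{eq:read} in each coordinate. Rounding recovers this vector exactly.

Step~3 uses $\tO(B|\cE|)$ channels, the functions $p_i$ and $p_{ij}$ use $\tO(B^2)$, and everything else uses $\tO(Bn)$. The bounds on the size follow from \eqref{eq:params} and Lemma~\ref{lem:integer}.

\medskip
\textbf{Negative inputs.} Let the module be good for a negative $x$ with reference center $c^-$, and suppose that Step~2 does not reject. The first coordinate of \eqref{eq:read} counts the non-zero records in the sum. If it equals one, then $f^*=\lceil A_3c^*/\rho\rceil$ for a stored center $c$. Moreover, $f_b=f(Q)$ for some position $Q$. The distance $\Delta'=\norm{c^-_Q-c^*}$ is at least $\max\{s,\Delta(c^-)\}$. By \eqref{eq:centers} and \eqref{eq:good},
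\[
\rho\norm{f^*-f_b}\geq\sqrt{\ell_3}\big(\Delta'/2-C_1\varepsilon\Delta'-2\rho\big)\geq s\sqrt{\ell_3}/4 .
\]
So the module rejects.

\medskip
\textbf{Positive inputs.} Let the module be good for a positive $x$ whose reference center $c$ is stored in slot $(u,v)$ of bank $(a,b,i,j)$. The classes of Lemma~\ref{lem:classes} are disjoint, so the reference radius of $x$ is the scale $t$ of the module. By \eqref{eq:distinct} and $\rho=\varepsilon\delta$, the fingerprints at different positions differ. Hence Step~2 does not reject.

Consider a hash bit, of width $\tau\geq t\eta^{-3}$. If it is not fragile at $c_Q$ and $|\inp g{x_Q-c_Q}|\leq\eta\tau/2$, then Step~1 computes its value at $c_Q$, because $2\rho\leq\eta\tau/2$. By \eqref{eq:good}, the second condition fails for at most $4C_1^2\eta^4\ell_i\leq\alpha\ell_i/6$ rows of $A_i$. With (K1) and (Z) we obtain, for all $Q$,
\begin{equation}\label{eq:stable}
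\hat h(Q)\in h(c_Q)+\cE\qquad\text{and}\qquad\dH(\hat z(Q),z(c_Q))\leq2\alpha m.
\end{equation}
Hence the anchor of $c$ is the key of some candidate, and the keys of all candidates lie in $\cK(c)+\cE+\cE$.

By (K2), a candidate whose bank has first coordinate $a$, second coordinate $b$ or third coordinate $i$ must have the anchor as its key. The maxima for $a$ and for $b$ in Step~3 therefore range over the same candidates. It follows that $i_a=i'_b=i$ and $j'_b=j$, that no $a'\neq a$ has $i_{a'}=i$, and that
\[
z_a=z'_b=\hat z(Q)\quad\text{and}\quad f_b=f(Q)\qquad\text{for some $Q$ with }\hat h(Q)\in h(c^*)+\cE.
\]
By \eqref{eq:stable}, $\dH(h(c_Q),h(c^*))\leq4\alpha\ell_1$. So (K1) gives $\norm{c_Q-c^*}<t\eta^{-4}$. Now (Z), \eqref{eq:stable} and the choice of the slot give $\dH(\hat z(Q),u+v)\leq4\alpha m$. The entries of these words differ by at most two, so
\[
\norm{\hat z(Q)-u-v}^2\leq16\alpha m.
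\]
If this also holds for $u'\in U$, then $\dH(u,u')=\norm{u-u'}^2\leq64\alpha m$, which forces $u'=u$ by Lemma~\ref{lem:slots}. (For $m=0$ there is only one column.)

By the identity \eqref{eq:split}, the sum \eqref{eq:read} for $b$ and $v$ thus equals the record of $c$. Finally, by \eqref{eq:centers} and \eqref{eq:good},
\[
\rho\norm{f^*-f_b}\leq\sqrt{\ell_3}\big(C_1t+2t\eta^{-4}+2\rho\big)\leq s\sqrt{\ell_3}/8,
\]
since $\rho\leq t\leq\eta^7s$. So the module accepts.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $G=1$ or $G\geq L$]
We follow Algorithm~\ref{alg}. A \emph{pass} through a class consists of $\lceil C_2L^3\rceil$ modules, each built for the centers not yet stored during this pass. By Lemma~\ref{lem:store}, each module reduces the expected number of such centers by a factor $1-c_2/L^2$, for a constant $c_2>0$. So a pass leaves some center unstored with probability at most $Me^{-c_2C_2L}$.

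We make $8k$ passes through each of the $\OO(L)$ classes, which uses $K=\OO(kL^4)$ modules. Since $\log k\leq3L$, a large constant $C_2$ ensures that, with probability at least $0.9$, every center of every class is stored in $8k$ modules. The Gaussian matrices can all be drawn in advance, so Lemma~\ref{lem:good} and \eqref{eq:centers} apply. All three events hold together with probability at least $0.7$, and we assume that they do.

Run the modules side by side, copying outputs forward to equalize the depths. Add one filter that fires if at least $4k$ modules accept.

\emph{Interpolation.} By Lemmas~\ref{lem:good} and~\ref{lem:module}, a negative sample is accepted by fewer than $4k$ modules. A positive sample is accepted by more than $8k-4k$ modules.

\emph{Size.} There are $K=\tO(\kappa)$ modules. By Lemma~\ref{lem:module} and \eqref{eq:params}, each has $\tO(R/\delta+\sqrt{M_*/G})$ filters and $\tO(dR/\delta+M_*)$ parameters.
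\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Move each positive piece by an element of $\cG$ into the ball $\Ball(c,r(c))$ of its center, and let $\widetilde\cX^+$ be the union of the results. Let $\widetilde\cX^-=\cG\cX^-$. The centers $\cC^+$ and $\cG\cC^-$ form a mutual covering of this data set for the trivial group, and no gap has decreased. The covering has $M^+$ positive and at most $GM^-$ negative centers. Its local complexity is at most $\kappa+\log G$, since condition~(b) is void for the trivial group.

The case $G=1$ of Theorem~\ref{thm:main}, with $\gamma=1$, gives a fully-connected network $\widetilde F$ of the asserted size that interpolates this data set. Use its first layer as the first layer of a $\cG$-network, and turn each later weight into a convolution supported on $\{I\}$. This network has the same numbers of filters and parameters, and it computes $F(x)=\max_Q\widetilde F(x_Q)$. Hence it interpolates $\cX$.
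\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $1<G<L$]
Decrease $\varepsilon$, if necessary, so that Theorem~\ref{thm:general} applies. Its bounds suffice, because $\sqrt{M^+}\leq\sqrt L\,\sqrt{M_*/G}$.
\end{proof}

\end{document}
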